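# Delayed weight degeneracy in rolling-window particle samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double-block sampler of Awaya and Omori moves an estimation window by reweighting particles, once to learn the new observation and once to discard the oldest. Resampling is known to stabilise the first operation. We show that it does not stabilise the second, even when the model is strongly mixing, its parameters are known and all weights are bounded. For a window of length $L$ and a fixed block size, the required number of particles is $e^{\kappa L+o(L)}$, where $\kappa$ is a relative entropy rate. Below this threshold the error persists for as long as the sampler runs. With subexponentially many particles, the estimated log marginal likelihood drifts linearly at a rate that we identify exactly. The smallest possible rate is a conditional mutual information, attained by the idealised double-block sampler. The exponential cost disappears if the weights may use observations that have already been discarded.

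## 1 Introduction

State space models for economic and financial series are often re-estimated on a moving window, so that old observations do not hide a structural change. Awaya and Omori (2017) do this within the sequential Monte Carlo (SMC) framework of Del Moral et al. (2006). Building on Doucet et al. (2006), their double-block sampler renews a block of states at each end of the window, which keeps the one-step loss of effective sample size (ESS) small. When the ESS is low, they resample and refresh the whole window by Markov chain Monte Carlo (MCMC). This refresh is the only step that simulates the entire path.

If the parameters are known and observations are only added, no refresh is needed. Under strong mixing, resampling gives time-uniform filtering errors (Del Moral and Guionnet, 2001), and a number of particles linear in the horizon controls the likelihood estimate (Cérou et al., 2011). It is natural to ask whether this remains true when observations are also discarded. How many particles does it take to forget?

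The answer is exponentially many in the window length. A forward weight acts on states that have just been drawn, whereas a backward weight acts on states drawn about $L$ steps earlier. We call the resulting failure *delayed weight degeneracy*. For a class containing the simple, idealised and practical samplers of Awaya and Omori, we find the sharp exponential threshold and the exact likelihood drift with subexponentially many particles. We also find the smallest drift that any block move can achieve. In the linear Gaussian model we determine how fast the block size must grow to avoid the problem.

The closest earlier result is that of Chatterjee and Diaconis (2018), who show that relative entropy sets the sample size of importance sampling. It accounts for failure in the first window, where the initial particles are independent. Later windows contain particles shaped by repeated selection, and these are our main difficulty. Golowich et al. (2026) bound the error of SMC through the expected future weights. Our sufficiency bound is in their spirit, and what we add is the matching failure at all horizons, the exact drift and the optimisation over samplers.

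The phenomenon differs from the infinite variance of case-deletion weights (Peruggia, 1997), since our weights are bounded. It also differs from ordinary path degeneracy, whose cost for additive functionals is polynomial (Poyiadjis et al., 2011).

Section 2 defines the samplers and Section 3 states the results. Two examples follow in Section 4. Section 5 presents the three lemmas on which the results rest, and Section 6 discusses their scope. All proofs are in Supplementary Material A.

## 2 Rolling-window samplers in general state space models

### 2.1 The model

Let $(x_t,y_t)_{t\in\mathbb Z}$ be a stationary state space model on Polish spaces. The states form a Markov chain with stationary law $\mu$, and the observations are conditionally independent with density $g(y_t\mid x_t)$. The data are generated by the model, and its parameters are known unless we say otherwise. Put

$$\gamma_{a:b}(dx_{a:b})=p(dx_{a:b})\prod_{j=a}^b g(y_j\mid x_j).$$

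After $n$ steps, the marginal likelihood and the posterior of the window are

$$Z_n=p(y_{n+1:n+L}),\qquad \pi_n=\gamma_{n+1:n+L}/Z_n .$$

**Assumption 1.** The transition has a density $f(x'\mid x)$ with respect to $\mu$, and $g$ is a density with respect to a probability measure. Both take values in $[\epsilon,1/\epsilon]$ for some $\epsilon>0$.

### 2.2 Block samplers

Fix $K\ge0$ and suppose that $\ell=L-2K-2\geq1$. Step $n$ of a *$K$-block sampler* consists of two random moves, where $t=n+L$.

- **Forward move.** Read $x_{t-K-1:t-1}$ and $y_{t-K-1:t}$. Return new values $x_{t-K:t}$ and a weight $u_n>0$.
- **Backward move.** Read $x_{n:n+K+1}$ and $y_{n:n+K+1}$. Discard $x_n$, and return new values $x_{n+1:n+K}$ and a weight $d_n>0$.

The rules do not depend on $n$ or $L$, and they are *proper*. This means that, for all data, the weighted forward kernel maps $\gamma_{a:t-1}$ to $\gamma_{a:t}$ and the weighted backward kernel maps $\gamma_{n:b}$ to $\gamma_{n+1:b}$, whenever the interval contains the states that are read.

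**Assumption 2.** Each move draws an auxiliary variable $\omega$ whose density, relative to a fixed probability measure, lies in $[\epsilon,1/\epsilon]$. The weight also lies in $[\epsilon,1/\epsilon]$. Both may depend on $\omega$ and on everything the move reads. Each new $x_j$ is a fixed function of $\omega$ and, if there is one, the old $x_j$.

Under Assumption 1, all three samplers of Awaya and Omori satisfy Assumption 2, with a smaller $\epsilon$ if necessary, provided their proposal densities are bounded above and away from zero.

- The simple sampler has $K=0$ and $d_n=1/g(y_n\mid x_n)$.
- The idealised sampler draws each block from its conditional posterior, so $\omega$ is the new block. Its weights are $u_n=p(y_t\mid x_{t-K-1},y_{t-K:t-1})$ and $d_n=1/e_n$, where
$$e_n=p(y_n\mid x_{n+K+1},y_{n+1:n+K}).\tag{1}$$
- In the practical sampler, with any fixed number of candidates, $\omega$ lists the candidates and the indices. Each state either keeps its value or becomes a candidate. Properness is shown in their Section 5.

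### 2.3 The particle system

**Algorithm 1.** Draw $N$ independent paths $\xi_0^i\sim\pi_0$ with equal weights. At step $n\geq1$, each particle independently chooses a parent with probability proportional to its weight. It then applies both moves, obtaining a path $\xi_n^i$ with weight $u_n^id_n^i$.

Let $\hat\pi_n$ be the normalised weighted empirical measure. The usual unbiased likelihood estimate is

$$\hat Z_n=Z_0\prod_{p=1}^n\frac1N\sum_iu_p^id_p^i .$$

For the analysis we rescale the weights and write

$$w_n=u_nd_n\frac{Z_{n-1}}{Z_n},\qquad \bar w_n=\frac1N\sum_i w_n^i,\qquad V_n=\frac{\hat Z_n}{Z_n}=\prod_{p=1}^n\bar w_p ,$$

with $w_0=V_0=V_{-1}=1$.

The symbols $\mathrm P_y$ and $\mathrm E_y$ are conditional on the data, while $\mathrm P$ and $\mathrm E$ also average over the data. Positive constants $c,C$ may change from line to line, but never depend on $L$, $N$, time or the data. We write $A\asymp B$ if $A/B\in[1/C,C]$. Under both assumptions $w_n\asymp1$, so **the ESS is at least $cN$ at every step**.

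## 3 Delayed weight degeneracy

Assumptions 1 and 2 hold in Propositions 3.1–3.4.

### 3.1 Two relative entropy rates

Apply the backward moves $a+1,\dots,b$ to a path $x$, and define

$$D_{a,b}(x)=\mathrm E_y[d_{a+1}\cdots d_b\mid x],\qquad \Delta_{a,b}(x)=p(y_{a+1:b})\,D_{a,b}(x),$$

with $\Delta_{a,a}=1$. These functions involve only the positions $a+1,\dots,b+K+1$. The posterior tilted by $\Delta_{a,b}$ will be called the *ancestral law*. It describes the present paths whose descendants should carry the weight after these deletions.

**Proposition 3.1.** *For $|\beta|\le2$, the nonrandom limit*

$$\psi(\beta)=\lim_{m\to\infty}\frac1m\log \mathrm E\big[\Delta_{0,m}^\beta\mid y_{1:m+K+1}\big]$$

*exists almost surely. The function $\psi$ is convex, and it vanishes and is differentiable at $0$ and $1$. The numbers*

$$\kappa=\psi'(1),\qquad \iota=-\psi'(0)=-\lim_{m\to\infty}\frac1m\mathrm E\log\Delta_{0,m}$$

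*are either both zero or both positive.*

Thus $\kappa$ is the rate of $\mathrm{KL}(\text{ancestral}\,\|\,\text{posterior})$, and $\iota$ is the rate with the arguments exchanged. Neither depends on the forward move. For the simple sampler the ancestral law of the deleted states is the prior, up to a bounded factor. In that case $\iota$ is the mutual information rate between states and observations, and $\kappa$ is the rate of the lautum information of Palomar and Verdú (2008).

### 3.2 The threshold and the drift

Let $\varphi_n(x)=\mathrm E_y[w_n\mid x]$. This is a uniformly bounded function of the $K+2$ oldest and $K+1$ newest states in window $n-1$.

**Proposition 3.2 (sharp threshold).**

*(a) Let $\alpha>\kappa$. There is $c>0$ such that, for almost all data and all sufficiently large $L$,*

$$\mathrm E_y|V_n-1|+\mathrm E_y|\hat\pi_n(\varphi)-\pi_n(\varphi)|\le e^{-cL}$$

*whenever $N\ge e^{\alpha L}$, $n\le e^{cL}$ and $|\varphi|\le1$.*

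*(b) Let $0<\alpha<\kappa$. There are $c>0$ and $N_0$ such that, for almost all data and all sufficiently large $L$,*

$$\mathrm P_y(V_T>e^{-cT})\le e^{-cT},\qquad \frac1T\sum_{n=1}^{T}\mathrm E_y\big|\hat\pi_{n-1}(\varphi_n)-\pi_{n-1}(\varphi_n)\big|\ge c$$

*whenever $N_0\le N\le e^{\alpha L}$ and $T$ is a positive multiple of $\ell$.*

Part (b) concerns posterior expectations as well as the likelihood, and it places no upper limit on $T$. When $N$ is subexponential, the likelihood error can be found exactly.

**Proposition 3.3 (exact drift).** *If $L\to\infty$, $N\to\infty$ and $\log N=o(L)$, then*

$$\sup_{n\ge L}\ \mathrm E\left|\frac1n\log\frac{\hat Z_n}{Z_n}+\iota\right|\longrightarrow0 .$$

For example, $N=\lceil\log L\rceil$ and $N=L^{100}$ give the same limiting error per step.

### 3.3 The best that a block sampler can do

**Proposition 3.4.** *Every $K$-block sampler satisfies*

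$$\iota\ \ge\ I_K:=I(y_0;x_{K+1}\mid y_1,y_2,\dots),$$

*with equality for the idealised sampler. In particular, if $I_K>0$, then $\kappa>0$ for every $K$-block sampler.*

The conditional mutual information $I_K$ is the gap in Birch's (1962) lower bound on the entropy rate, applied in reversed time. No choice of proposals, number of candidates or smoothing step within our class gives a smaller drift.

For the first window, a lower bound holds without either assumption. The affinity of two probability laws is $\int\sqrt{dP\,dQ}$. Take the largest affinity between a product law and the conditional law of $(y_0,x_{K+1})$ given $(x_{K+2},y_{1:K+1})$. Let $\tau_K$ be its essential supremum over the conditioning variables.

**Proposition 3.5.** *Drop Assumptions 1 and 2. Start from an exact sample and use any $K$-block sampler. Allow any resampling rule, at any adaptively chosen times, that preserves the expected unnormalised weight of each particle's offspring. Let $\hat Z_m$ be the total weight when each initial particle has weight $Z_0/N$. Then*

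$$\mathrm E\sqrt{\hat Z_m/Z_m}\le\sqrt N\,\tau_K^{\,m},\qquad m\le\ell .$$

*Remark 1.* This includes resampling triggered by the ESS. It also includes an unknown parameter with a proper prior, regarded as a constant component of the state. If $\tau_K<1$, even a perfect MCMC refresh protects the likelihood estimate for only $O(\log N)$ steps of a long window.

### 3.4 A sampler that remembers

The preceding bounds use the fact that a backward move does not read previously discarded observations. Suppose we remove this restriction. Draw $x_t$ from the transition with $u_n=g(y_t\mid x_t)$, move no other state, and set

$$d_n=\frac{p(y_{1:n-1}\mid x_n)}{p(y_{1:n}\mid x_{n+1})},\tag{2}$$

where the numerator is $1$ for $n=1$.

**Proposition 3.6.** *Under Assumption 1 these moves are proper. For all $L\geq2$, all $n$ and $N$, and all $|\varphi|\le1$, Algorithm 1 satisfies*

$$\mathrm E_y\{V_n\hat\pi_n(\varphi)-\pi_n(\varphi)\}^2\le(1+C/N)^{n+1}-1 .$$

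*Remark 2.* The targets are unchanged, but a number of particles linear in the horizon now suffices. For $K=0$, every proper backward weight has posterior conditional mean $1/e_n$ given $x_{n+1}$. The idealised weight therefore has the smallest one-step variance, and yet it is exponentially worse than (2) when $I_0>0$. Computing (2) requires the exact prediction filter, so it serves to locate the obstruction and is not a general-purpose algorithm.

## 4 Illustrative examples

### 4.1 Finite state space

Suppose that Assumption 1 holds, the transition matrix is invertible, and the observations are not independent of the states. The matrix $p(x_0\mid x_{K+1},y_{1:K})$ is stochastic and is a product of invertible matrices. It therefore maps a nonconstant vector $g(y_0\mid\cdot)$ to a nonconstant vector. All states have positive posterior probability, so $I_K>0$ for every $K$. No fixed block size avoids the exponential cost.

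For an explicit case, take independent fair binary states, each observed with error probability $q\in(0,1/2)$. The simple sampler has

$$\psi(\beta)=\log\{(1-q)(2-2q)^{-\beta}+q(2q)^{-\beta}\}.$$

Applied to a large exact sample, one backward move retains the fraction $R_2=e^{-\psi(2)}=4q(1-q)$ of the ESS. Differentiation gives $e^{\kappa L}=R_2^{-L/2}$, whereas a second-moment calculation suggests the square of this number. With the reassuring value $R_2=0.97$ and $L=1000$, we have $e^{\kappa L}\approx4\times10^6$.

### 4.2 Linear Gaussian model

Let $x_{t+1}\mid x_t\sim\mathcal N(\phi x_t,\sigma_x^2)$ and $y_t\mid x_t\sim\mathcal N(x_t,\sigma_y^2)$, with $0<|\phi|<1$. Put

$$a=1+\phi^2+\frac{\sigma_x^2}{\sigma_y^2},\qquad \rho=\frac{2|\phi|}{a+\sqrt{a^2-4\phi^2}},\qquad K^*=\frac{\log L}{2\log(1/\rho)}.$$

**Proposition 4.1 (critical block size).** *Fix $\eta\in(0,1)$ and let $L\to\infty$.*

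*(a) If $K\le(1-\eta)K^*$ and $N\le\exp(L^{\eta/2})$, then $\hat Z_\ell/Z_\ell\to0$ in probability for every sampler covered by Proposition 3.5.*

*(b) If $(1+\eta)K^*\le K\le L/4$, the idealised sampler without resampling satisfies $\mathrm E|\hat Z_\ell/Z_\ell-1|\to0$ for any $N$.*

Logarithmic lags are familiar from fixed-lag smoothing (Olsson et al., 2008), where they control a truncation bias. Here the sampler is proper for every $K$, and the logarithmic block is still necessary.

The Gaussian experiment of Awaya and Omori has $\rho\approx0.082$ and $L=1000$, which give $K^*\approx1.4$. This is consistent with their good results at $K=2$.

## 5 Theoretical justification

Assumptions 1 and 2 hold throughout this section.

### 5.1 Future weights

For a single particle moved without resampling, define

$$Q_{p,n}\Phi(x)=\mathrm E_y[w_{p+1}\cdots w_n\,\Phi(\xi_n)\mid\xi_p=x],\qquad H_{p,n}=Q_{p,n}1 .$$

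Properness gives $\pi_pQ_{p,n}=\pi_n$. A function has *bounded differences* if changing one coordinate changes its value by at most a constant.

**Lemma 5.1.**

*(a) The function $\log H_{p,n}$ has bounded differences in the states, and $\log\Delta_{a,b}$ has bounded differences in the states and observations.*

*(b) For $a\le b\le b'$, we have $\Delta_{a,b'}\asymp\Delta_{a,b}\Delta_{b,b'}$.*

*(c) If $\log\Phi$ has bounded differences, then $Q_{p,p+\ell}\Phi\asymp\Delta_{p,p+\ell}\,\pi_{p+\ell}(\Phi)$, with constants depending on the difference bound.*

*(d) We have $H_{p,n}\asymp\Delta_{p,\min(n,p+\ell)}$.*

A particle's prospects over the next window are thus fixed, up to a constant factor, by the path it already holds.

Fix $p\le n\le p+\ell$. The *family* of particle $i$ at step $p$ consists of that particle and its descendants. At step $v\in[p,n]$, a member $\xi$ differs from $\xi_p^i$ in at most $K$ of the positions that enter $\Delta_{v,n}$. Lemma 5.1 therefore gives

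$$H_{v,n}(\xi)\asymp\Delta_{v,n}(\xi_p^i).\tag{3}$$

### 5.2 Surviving families

Let $\mathcal F_v$ contain the data and the particle history up to step $v$. For $p\le v\le n$, the process

$$R_v^i(\Phi)=\frac{V_{v-1}\sum_{j\in\text{family}}w_v^j\,Q_{v,n}\Phi(\xi_v^j)}{V_{p-1}\,w_p^i\,H_{p,n}(\xi_p^i)}$$

is a martingale. Write $R_v^i=R_v^i(1)$, so that $R_p^i=1$. The next lemma says that a family either dies out or attains its expected weight up to a subexponential factor.

**Lemma 5.2.** *For each $\eta>0$ there are $c>0$ and $N_1$ such that, for $N\ge N_1$,*

$$\mathrm P\big(R_n^i>0,\ |\log R_n^i|>\eta L\mid\mathcal F_p\big)\le2e^{-cL}.$$

A union bound makes this sufficient for Proposition 3.3. It is too weak for exponentially many particles, where we follow a single distinguished family instead.

### 5.3 The family of a reference particle

Fix a horizon $T$ and the data. Draw a reference trajectory from the single-particle law tilted by $w_1\cdots w_T$. Place it at independent uniform indices, and let the other $N-1$ particles evolve as in Algorithm 1. Call the resulting law $\tilde{\mathrm P}$. The conditional SMC identity of Andrieu et al. (2010, Section 4) states that

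$$\tilde{\mathrm E}F=\mathrm E_y[V_TF]\tag{4}$$

for every nonnegative function $F$ of the particle system. We combine it with two ideas from branching processes: size-biasing (Lyons et al., 1995) and fractional moments (Kahane and Peyrière, 1976).

Suppose that $p+\ell\le T$. Let $z$ be the reference path at step $p$, and let $\chi_v$ be its family's share of the total weight at step $v$. Let $\tilde{\mathcal F}_v$ contain $\mathcal F_v$ and the whole reference trajectory, including its indices. For $p\le s<s'\le p+\ell$, the shortfall in the family's growth is

$$\Lambda_{s,s'}=\frac{\chi_sV_s\,\Delta_{s,s'}(z)}{\chi_{s'}V_{s'}}.$$

**Lemma 5.3.** *There are $\delta_0\in(0,1/2]$ and $C$ with the following property. For each integer $B\geq1$ there is $N_0(B)$ such that*

$$\tilde{\mathrm E}[\Lambda_{s,s'}^\delta\mid\tilde{\mathcal F}_s]\le C$$

*whenever $s'-s\le B$, $N\ge N_0(B)$ and $0<\delta\le\delta_0$.*

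Since $C$ does not depend on $B$, the loss per step can be made arbitrarily small. This is what makes the threshold sharp.

## 6 Conclusion

Resampling stabilises the learning of observations but not their removal. With a fixed block size and $I_K>0$, a rolling-window sampler that neither refreshes the path nor uses discarded data needs exponentially many particles, although its ESS never collapses. These results do not contradict the experiments of Awaya and Omori, which use MCMC refreshes. They show that such refreshes have a role even when there is no static parameter to rejuvenate.

The sharp threshold and the exact drift are proved for known parameters, strong mixing and multinomial resampling at every step. Outside that setting, our lower bound covers only the first window. We have not determined the exact drift when $\log N/L$ has a limit in $(0,\kappa]$, nor whether accuracy above the threshold lasts beyond $e^{cL}$ steps.

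# Supplementary Material

## A Proofs

Under Assumption 1, replacing one transition factor $f$ by $1$ changes $\gamma_{a:b}$ by a bounded factor and splits it into a product. Hence the likelihood and the posterior on an interval are, up to bounded factors, the products of those on two adjacent subintervals. We call this the *cut property*.

### A.1 Proof of Lemma 5.1

Write each expectation as an integral over the auxiliary variables, against the product of their reference measures. Each move contributes one factor, its density times its weight, which lies in $[\epsilon^2,\epsilon^{-2}]$.

(a) For fixed auxiliary variables, changing $x_j$ or $y_j$ affects no other position. It therefore changes at most $2K+4$ factors. Changing $y_j$ also changes $p(y_{a+1:b})$ by at most a factor $\epsilon^{-2}$.

(b) After the backward moves $a+1,\dots,b$, at most $K$ of the remaining states differ from their initial values. The Markov property and (a) give $D_{a,b'}\asymp D_{a,b}D_{b,b'}$. The cut property handles the likelihood factors.

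(c) and (d). Let $n\le p+\ell$, and take $\Phi=1$ if $n<p+\ell$. The backward moves read positions up to $p+L-K-1$, and the forward moves read positions from $p+L-K$ onwards.

Replace the first $K+1$ forward factors by $1$. If $n=p+\ell$, also replace the first $2K+2$ arguments of $\Phi$ by fixed values. The integrand changes by a bounded factor, and the integral becomes $D_{p,n}(x)$ times a quantity free of $x$. Thus $Q_{p,n}\Phi\asymp A\,\Delta_{p,n}$ for some number $A$. By properness and the cut property,

$$\pi_p(\Delta_{p,n})=\frac{p(y_{p+1:n})\,p(y_{n+1:p+L})}{p(y_{p+1:p+L})}\asymp1 .$$

Integration against $\pi_p$ now gives $A\asymp\pi_n(\Phi)$. This proves (c), and (d) for $n\le p+\ell$. For larger $n$, apply (c) to $\Phi=H_{p+\ell,n}$, which satisfies $\pi_{p+\ell}(\Phi)=1$. ∎

### A.2 Proof of Proposition 3.1

We need a standard concentration bound (see Paulin, 2015, for general versions).

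**Lemma A.1.** *Let $\zeta_1,\dots,\zeta_m$ have density proportional to $\prod_jF_j$ with respect to a product probability measure. Suppose that $F_j\asymp1$ and that $F_j$ involves only coordinates within a fixed distance $r\geq1$ of $j$. If $G$ has bounded differences, then $\log \mathrm Ee^{\lambda(G-\mathrm EG)}\le C\lambda^2m$ for all real $\lambda$.*

*Proof.* Consecutive groups of $2r$ coordinates form a Markov chain. Each group enters a bounded number of factors, so the transition densities are bounded below. Two continuations from different values of a group can therefore be coupled to merge after a geometric time. The Doob martingale of $G$ then has bounded increments, and the Azuma–Hoeffding bound applies. ∎

Put $\Psi_{a,b}(\beta)=\log \mathrm E[\Delta_{a,b}^\beta\mid y_{a+1:b+K+1}]$. Fixing the last $K+1$ state arguments of $\Delta_{a,b}$ changes it by a bounded factor. Lemma 5.1(b) and the cut property therefore give, for $|\beta|\le2$,

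$$|\Psi_{a,b'}-\Psi_{a,b}-\Psi_{b,b'}|\le C,\qquad |\log\pi_a(\Delta_{a,b}^\beta)-\Psi_{a,b}(\beta)|\le C,\tag{5}$$

where the second bound is for $b\le a+\ell$.

By stationarity and almost additivity, there is a number $\psi(\beta)$ with $|\mathrm E\Psi_{0,m}(\beta)-m\psi(\beta)|\le C$. Moreover, $\Psi_{a,b}(\beta)$ has bounded differences in the data. Apply Lemma A.1 to the chain $(x_j,y_j)$. For $\eta>0$, all large $m$ and $b-a\le m$, it gives

$$\mathrm P\big(|\Psi_{a,b}(\beta)-(b-a)\psi(\beta)|>\eta m\big)\le2e^{-c\eta^2m}.\tag{6}$$

Almost sure convergence follows, and convexity passes to the limit. We have $\Psi_{0,m}(0)=0$, and $|\Psi_{0,m}(1)|\le C$ by properness and the cut property. Thus $\psi(0)=\psi(1)=0$.

Lemma A.1 also applies to $\log\Delta_{0,m}$ under the posterior and under the ancestral law. For the latter, adjoin the auxiliary variables $\omega_j$ of the backward moves, and note that the factor of move $j$ involves only $x_{j:j+K+1}$ and $\omega_{j-K:j}$. For $\beta_0\in\{0,1\}$ and $|\lambda|\le1$, we obtain

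$$0\le\Psi_{0,m}(\beta_0+\lambda)-\Psi_{0,m}(\beta_0)-\lambda\Psi_{0,m}'(\beta_0)\le C\lambda^2m .$$

Take expectations and divide by $m$. Any limit point of the bounded sequence $\mathrm E\Psi'_{0,m}(\beta_0)/m$ must then be the derivative of $\psi$ at $\beta_0$, and

$$0\le\psi(\beta_0+\lambda)-\lambda\psi'(\beta_0)\le C\lambda^2.\tag{7}$$

The case $\beta_0=0$ gives the formula for $\iota$. Finally, if $\psi$ vanishes on $[0,1]$, both rates are zero. Otherwise convexity makes both positive. ∎

### A.3 Proof of Lemma 5.2

Condition on $\mathcal F_v$, with the family alive and $v<n$. Let $\nu/N$ be its share of the weight, and let $J\sim\mathrm{Bin}(N,\nu/N)$ be its number of children. The ratio $X=R_{v+1}^i/R_v^i$ is a sum of $N$ independent terms. By (3), each term is either zero or $\asymp1/\nu$. Hence

$$\mathrm EX=1,\qquad \operatorname{Var}X\le C/\nu,\qquad X\ge J/(C\nu).$$

We also have

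$$\mathrm E[J^{-2};J>0]\le6\,\mathrm E\frac1{(J+1)(J+2)}\le\frac6{\nu^2}.$$

For $0<\delta\le1$, concavity gives $x^{-\delta}\le1+\delta(1-x)/x$. The Cauchy–Schwarz inequality then yields

$$\mathrm E[X^{-\delta};X>0]\le1+C\delta/\sqrt\nu .$$

Choose $A\geq1$ so that this is at most $1+\delta\eta/2$ whenever $\nu>A$.

If $\nu\le A$ and $N\ge2A$, the family dies with probability $(1-\nu/N)^N\ge e^{-2A}$. In this case

$$\mathrm E[X^{-\delta};X>0]\le(CA)^\delta(1-e^{-2A})\le1,$$

once $\delta$ is small enough.

Iterating over at most $L$ steps gives $\mathrm E[(R_n^i)^{-\delta};R_n^i>0\mid\mathcal F_p]\le e^{\delta\eta L/2}$. Markov's inequality bounds the lower tail by $e^{-\delta\eta L/2}$. The upper tail is at most $e^{-\eta L}$, since $R_n^i$ has mean one. ∎

### A.4 Proof of Lemma 5.3

Work under $\tilde{\mathrm P}$, conditionally on $\tilde{\mathcal F}_s$. Constants $C_B$ may depend on $B$, but constants $C$ may not.

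*The average weights are nearly deterministic.* Put $m_s=\bar w_s$, and $m_v=\hat\pi_s(H_{s,v})/\hat\pi_s(H_{s,v-1})$ for $s<v<s'$. Telescoping gives

$$\frac{V_v}{V_s}-\hat\pi_s(H_{s,v})=\sum_{q=s+1}^v\frac{V_{q-1}}{V_s}\Big\{\frac1N\sum_iw_q^iH_{q,v}(\xi_q^i)-\hat\pi_{q-1}(H_{q-1,v})\Big\}.$$

Each brace averages one reference term and $N-1$ conditionally independent centred terms, all bounded by $C_B$. The sum therefore has $L^2$ norm at most $C_B/\sqrt N$. Also $\hat\pi_s(H_{s,v})\ge1/C_B$. By Chebyshev's inequality, the event

$$\mathcal G=\{|\log(\bar w_v/m_v)|\le1/B\ \text{ for } s\le v<s'\}$$

satisfies $\tilde{\mathrm P}(\mathcal G^c)\le C_B/N$.

Put $h_v=e^{2/B}m_v$. For $N\ge B+1$, we have on $\mathcal G$

$$\frac{N-1}{N\bar w_v}\ge\frac1{h_v},\qquad \prod_{v=s}^{s'-1}h_v\le e^3\prod_{v=s}^{s'-1}\bar w_v.\tag{8}$$

*A Laplace transform recursion.* We use a fractional-linear bound, as is customary for branching processes in varying environments (Agresti, 1975). Write

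$$\Delta_v=\Delta_{v,s'}(z),\qquad S_v=\sum_{j\in\text{family}}w_v^jH_{v,s'}(\xi_v^j).$$

By (3), there is a constant $C_1\ge1$ such that each family member contributes between $\Delta_v/C_1$ and $C_1\Delta_v$ to $S_v$. The reference particle is always a member.

Given $\tilde{\mathcal F}_v$, each of the other $N-1$ particles independently contributes to $S_{v+1}$ an amount in $[0,C_1\Delta_{v+1}]$, with mean $S_v/(N\bar w_v)$. Using $1-e^{-x}\ge x/(1+x)$, we find for $\lambda>0$ that

$$\tilde{\mathrm E}[e^{-\lambda S_{v+1}}\mid\tilde{\mathcal F}_v]\le\exp\Big\{-\frac{\lambda\Delta_{v+1}}{C_1}-\frac{N-1}{N\bar w_v}\,\frac{\lambda S_v}{1+C_1\lambda\Delta_{v+1}}\Big\}.\tag{9}$$

Let $G=S_s/\prod_{v=s}^{s'-1}h_v$ and $0<\eta\le1$. Define the $\tilde{\mathcal F}_s$-measurable quantities

$$\lambda_{s'}=\frac1{\eta G},\qquad \lambda_v=\frac{\lambda_{v+1}}{h_v(1+C_1\lambda_{v+1}\Delta_{v+1})},\qquad A=\sum_{v=s+1}^{s'}\lambda_v\Delta_v .$$

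Then $\lambda_sS_s\ge\eta^{-1}e^{-C_1A}$. Apply (9) backwards in $v$, retaining at each stage the conditions of $\mathcal G$ up to step $v$. With the first bound in (8), this gives

$$\tilde{\mathrm E}[e^{-\lambda_{s'}S_{s'}};\mathcal G]\le\exp\{-A/C_1-\eta^{-1}e^{-C_1A}\}\le\eta^{1/C_1^2}.$$

The last step uses $e^x\ge x/C_1^2$ at $x=\log(1/\eta)-C_1A$. Consequently

$$\tilde{\mathrm P}(S_{s'}\le\eta G,\ \mathcal G)\le e\,\eta^{1/C_1^2}.\tag{10}$$

*The moment bound.* We have $S_s\asymp\Delta_s\chi_sN\bar w_s$ and $S_{s'}=\chi_{s'}N\bar w_{s'}$. By (8), on $\mathcal G$,

$$\Lambda_{s,s'}\asymp\frac{S_s}{S_{s'}\prod_{v=s}^{s'-1}\bar w_v}\le\frac{e^3G}{S_{s'}}.$$

Take $\delta_0=1/(2C_1^2)$. Integrating (10) gives $\tilde{\mathrm E}[\Lambda_{s,s'}^\delta;\mathcal G]\le C$.

Since $\chi_{s'}\ge1/(CN)$, we always have $\Lambda_{s,s'}\le C_BN$. Thus $\mathcal G^c$ contributes at most $C_B/\sqrt N$, which is at most one for $N\ge N_0(B)$. ∎

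### A.5 Proof of Proposition 3.2

(a) The process $U_p=V_p\hat\pi_p(Q_{p,n}\varphi)$, $0\le p\le n$, is a martingale starting from $U_{-1}=\pi_n(\varphi)$. Each increment is $V_{p-1}$ times a centred average of the conditionally independent variables $w_p^iQ_{p,n}\varphi(\xi_p^i)$.

For independent centred variables and $1<\beta\le2$, the inequality of von Bahr and Esseen (1965) states that $\mathrm E|\sum X_i|^\beta\le2\sum \mathrm E|X_i|^\beta$. Since $w_p\le C$, it gives

$$\begin{aligned}\mathrm E_y|U_p-U_{p-1}|&\le CN^{1/\beta-1}\,\mathrm E_y\Big[V_{p-1}\,\mathrm E\big[w_p^1H_{p,n}(\xi_p^1)^\beta\mid\mathcal F_{p-1}\big]^{1/\beta}\Big]\\&\le C\{N^{1-\beta}\pi_p(H_{p,n}^\beta)\}^{1/\beta}.\end{aligned}$$

The second line uses Jensen's inequality under the probability $V_{p-1}\,d\mathrm P_y$, followed by unbiasedness.

Since $\alpha>\psi'(1)$, we can choose $\beta$ so that $2\eta:=(\beta-1)\alpha-\psi(\beta)>0$. Note that $\psi(\beta)\ge0$. For small $c$, combine Lemma 5.1(d), (5) and (6) with a union bound and the Borel–Cantelli lemma. Almost surely, for large $L$,

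$$\pi_p(H_{p,n}^\beta)\le Ce^{L\{\psi(\beta)+\eta\}}\quad\text{for all }p\le n\le e^{cL}.$$

Hence $\mathrm E_y|V_n\hat\pi_n(\varphi)-\pi_n(\varphi)|\le C(n+1)e^{-\eta L/\beta}$. Apply this to $\varphi$ and to $1$, and use

$$|\hat\pi_n(\varphi)-\pi_n(\varphi)|\le|V_n\hat\pi_n(\varphi)-\pi_n(\varphi)|+|V_n-1|.$$

Decreasing $c$ proves (a).

(b) Let $T=k\ell$, and let $z_p$ be the reference path at step $p$. Below, $p$ ranges over $0,\ell,\dots,T-\ell$. Divide each interval $[p,p+\ell]$ into $\lceil\ell/B\rceil$ pieces of length at most $B$. Lemma 5.1(b), together with $\chi_p\ge1/(CN)$ and $\chi_{p+\ell}\le1$, gives

$$\frac{V_p}{V_{p+\ell}}\le\frac{C^{\lceil\ell/B\rceil}N}{\Delta_{p,p+\ell}(z_p)}\prod_{\text{pieces}}\Lambda_{s,s'} .$$

By (4) and successive applications of Lemma 5.3,

$$\mathrm E_yV_T^{1-\delta}=\tilde{\mathrm E}V_T^{-\delta}\le C^{k\lceil\ell/B\rceil}N^{k\delta}\ \tilde{\mathrm E}\prod_p\Delta_{p,p+\ell}(z_p)^{-\delta}.$$

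The reference trajectory is a Markov chain. For $p\ge\ell$, the mean of the factor indexed by $p$, given the trajectory up to step $p-\ell$, is

$$\frac{Q_{p-\ell,p}\big(H_{p,T}\Delta_{p,p+\ell}^{-\delta}\big)}{H_{p-\ell,T}}(z_{p-\ell})\le C\pi_p(\Delta_{p,p+\ell}^{1-\delta}),$$

by Lemma 5.1(c) and (d). The same bound holds for $p=0$, because $z_0$ has density $H_{0,T}$ relative to $\pi_0$. Using (5), we obtain

$$\frac1T\log \mathrm E_yV_T^{1-\delta}\le\frac CB+\frac C\ell+\frac{\delta\alpha L}\ell+\frac{\Psi_{0,T}(1-\delta)}T .$$

Since $\alpha<\psi'(1)$, some $\delta\le\delta_0$ satisfies $\delta\alpha+\psi(1-\delta)<0$. Fix this $\delta$, then take $B$ large and $N\ge N_0(B)$. Almost surely, for large $L$, the right side is at most a negative constant $-c'$, simultaneously for all $k\ge1$. Markov's inequality gives the first assertion.

By Jensen's inequality, $\mathrm E_y\log V_T\le-c'T$. We also have $\pi_{n-1}(\varphi_n)=1$, $|\log\bar w_n|\le C|\bar w_n-1|$ and $\mathrm E_y|\bar w_n-\hat\pi_{n-1}(\varphi_n)|\le C/\sqrt N$. Therefore

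$$c'\le\frac CT\sum_{n=1}^T\mathrm E_y|\hat\pi_{n-1}(\varphi_n)-\pi_{n-1}(\varphi_n)|+\frac C{\sqrt N}.$$

Increasing $N_0$ proves the second assertion. ∎

### A.6 Proof of Proposition 3.3

Let $p$ be a multiple of $\ell$, let $p\le n\le p+\ell$, and fix $\eta\in(0,1)$. All statements holding with high probability below are uniform in $p$ and $n$.

*Every particle has a typical path.* Let $\Phi=\Delta_{p,n}^{\pm\lambda}$ with $\lambda=\sqrt\eta$. We claim that, with high probability,

$$\max_j\Phi(\xi_p^j)\le e^{3\eta L}\pi_p(\Phi).\tag{11}$$

For $p=0$ this follows from Markov's inequality and $N=e^{o(L)}$.

For $p\ge\ell$, follow the families founded at step $p-\ell$, with terminal step $p$. For a surviving family, $R_p^i(\Phi)/R_p^i$ is a weighted average of $\Phi$ over its members, and each weight is at least $1/(CN)$. By Lemma 5.1(c) and (d),

$$\mathrm E[R_p^i(\Phi)\mid\mathcal F_{p-\ell}]\le C\pi_p(\Phi).$$

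With high probability, therefore, $\sum_iR_p^i(\Phi)\le e^{\eta L}\pi_p(\Phi)$. By Lemma 5.2 and a union bound, every surviving family also has $R_p^i\ge e^{-\eta L}$ with high probability. These bounds give (11).

By (5)–(7), with high probability,

$$\log\pi_p(\Phi)\le\mp\lambda(n-p)\iota+C\lambda^2L+\eta L.$$

Using both signs in (11), we find

$$\max_j|\log\Delta_{p,n}(\xi_p^j)+(n-p)\iota|\le C\sqrt\eta\,L.\tag{12}$$

*The total weight follows these paths.* For the families founded at step $p$, with terminal step $n$,

$$\frac{V_n}{V_p}=\sum_i\frac{w_p^i}{N\bar w_p}\,H_{p,n}(\xi_p^i)\,R_n^i .$$

At least one family survives. With high probability, all surviving families satisfy $|\log R_n^i|\le\eta L$. Lemma 5.1(d) and (12) then give

$$|\log(V_n/V_p)+(n-p)\iota|\le C\sqrt\eta\,L+\log N+C .$$

The left side never exceeds $CL$, and $\eta$ is arbitrary. Its expectation is therefore $o(L)$, uniformly in $p$ and $n$. For a general $n\geq L$, sum over the $\lceil n/\ell\rceil\le2n/\ell$ intervals that cover $[0,n]$. ∎

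### A.7 Proof of Proposition 3.4

Let $b=m+K+1$, and evaluate each $e_n$ in (1) at the path before any move. For $0\le j\le m$, put

$$A_j=\int dy_{j+1:b}\int\gamma_{j+1:b}(dx)\,D_{j,m}(x)\prod_{n=j+1}^me_n .$$

For $j<m$, backward move $j+1$ leaves $x_{j+K+2:b}$ unchanged, and the product of the $e_n$ involves no other states. By properness, the inner integral equals

$$\int\gamma_{j+2:b}(dx)\,D_{j+1,m}(x)\prod_{n=j+1}^me_n .$$

Later moves do not read $y_{j+1}$, so this variable now appears only in $e_{j+1}$, which integrates to one. Thus $A_j=A_{j+1}$, and $A_0=A_m=1$. In other words,

$$\mathrm E\Big[D_{0,m}\prod_{n=1}^me_n\Big]=1 .$$

Jensen's inequality gives $\mathrm E\log D_{0,m}\le-m\,\mathrm E\log e_0$. Equality holds for the idealised sampler, for which $D_{0,m}=1/\prod_ne_n$.

Finally, $e_0=p(y_0\mid x_{K+1},y_1,y_2,\dots)$, and $m^{-1}\mathrm E\log p(y_{1:m})\to \mathrm E\log p(y_0\mid y_1,y_2,\dots)$ by the chain rule and bounded martingale convergence. Substitution in the formula for $\iota$ gives $\iota\geq I_K$, with equality in the idealised case. The assertion about $\kappa$ follows from Proposition 3.1. ∎

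### A.8 Proof of Proposition 3.5

Unbiased resampling gives $\mathrm E[\hat Z_m/Z_m\mid\mathcal F_0]=N^{-1}\sum_iH_{0,m}(\xi_0^i)$. By Jensen's inequality and subadditivity of the square root,

$$\mathrm E\sqrt{\hat Z_m/Z_m}\le\sqrt N\ \mathrm E\sqrt{H_{0,m}(\xi_0^1)}.$$

The last expectation is the affinity between the law $\mathbb P$ of $(\xi_0^1,y_{1:L+m})$ and the probability law $\mathbb A=H_{0,m}\mathbb P$.

Since $m\le\ell$, the forward and backward moves read disjoint positions. Hence

$$\mathbb A(dx,dy)=p(y_{1:m}\mid y_{m+1:L+m})\,F\,D_{0,m}(x)\,\gamma_{1:L}(dx)\,dy,$$

where $F$, the expected product of the forward weights, involves only $x_{L-K:L}$ and $y_{L-K:L+m}$.

Fix $1\le j\le m$ and integrate out $x_{1:j+K}$. By properness of the first $j$ backward moves, we may replace $D_{0,m}\gamma_{1:L}$ by $D_{j,m}\gamma_{j+1:L}$ in this marginal. The latter measure involves neither $y_{1:j}$ nor $y_{L+1:L+m}$. The other two factors do not involve $x_{j+K+1}$. Integrating out $y_{1:j-1}$ and $y_{L+1:L+m}$ preserves this factorisation. Under $\mathbb A$, therefore, $y_j$ and $x_{j+K+1}$ are conditionally independent given

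$$X_{j+1}:=(x_{j+K+2:L},\,y_{j+1:L}).$$

Under $\mathbb P$, their conditional law is the model's law given $(x_{j+K+2},y_{j+1:j+K+1})$. The affinity of the two conditional laws is thus at most $\tau_K$.

It follows that the affinity between the two laws of $X_j$ is at most $\tau_K$ times that for $X_{j+1}$. Iterate over $j=m,\dots,1$. Taking marginals can only increase affinity, so the affinity of $\mathbb P$ and $\mathbb A$ is at most $\tau_K^m$. ∎

### A.9 Proof of Proposition 3.6

The forward move is clearly proper. Multiplying $\gamma_{n:b}$ by $p(y_{1:n-1}\mid x_n)$ and integrating out $x_n$ gives $p(y_{1:n}\mid x_{n+1})\,\gamma_{n+1:b}$. Hence (2) is proper too.

The backward weights telescope, and Assumption 1 gives

$$d_{p+1}\cdots d_n=\frac{p(y_{1:p}\mid x_{p+1})}{p(y_{1:n}\mid x_{n+1})}\asymp\frac{p(y_{1:p})}{p(y_{1:n})}.$$

The expected product of the forward weights depends on the starting path through a single factor $f$. Thus $H_{p,n}(x)\asymp H_{p,n}(x')$ for all $x,x'$. Since $\pi_p(H_{p,n})=1$, we obtain $H_{p,n}\le C$. Also $w_n\le C$.

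The martingale increments in A.5 are orthogonal, and their second moments are now at most $C\,\mathrm E_yV_{p-1}^2/N$. Let $\varepsilon_n$ be the supremum over $|\varphi|\le1$ of the mean squared error in the proposition, and put $\varepsilon_{-1}=0$. Then

$$\varepsilon_n\le\frac CN\sum_{p=0}^n(1+\varepsilon_{p-1}),$$

and induction gives the result. ∎

### A.10 Proof of Proposition 4.1

Constants in this proof do not depend on $K$.

Given $(x_{K+2},y_{1:K+1})$, the precision matrix of $x_{0:K+1}$, multiplied by $\sigma_x^2$, is tridiagonal. Its diagonal is $(1,a,\dots,a)$ and its off-diagonal entries are $-\phi$. Given only $y_{1:K}$, the last diagonal entry is $1$ instead.

The pivots $p_0=1$ and $p_j=a-\phi^2/p_{j-1}$ increase geometrically fast to $|\phi|/\rho$. In the second case the last pivot lies in $[1-\phi^2,1]$. Both determinants are therefore $\asymp(|\phi|/\rho)^K$.

The conditional covariance of $y_0$ and $x_{K+1}$ is $\sigma_x^2\phi^{K+1}$ divided by the determinant. Their conditional variances are bounded above and away from zero. Under either conditioning, their squared correlation is thus $\asymp\rho^{2K}$.

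(a) Let $\mathcal T$ be the integral operator whose kernel is the square root of a bivariate normal density with correlation $r$. The affinity of that density with a product law is at most $\|\mathcal T\|$. A Gaussian integral gives

$$\|\mathcal T\|^4\le\operatorname{tr}\{(\mathcal T\mathcal T^*)^2\}=\sqrt{1-r^2}.$$

Hence $\tau_K\le\exp(-c\rho^{2K})$. Since $\rho^{2K}\ge L^{\eta-1}$, Proposition 3.5 yields

$$\mathrm E\sqrt{\hat Z_\ell/Z_\ell}\le\exp(L^{\eta/2}-cL^\eta)\longrightarrow0.$$

(b) The two kinds of moves read disjoint positions, so we may perform all $\ell$ forward moves first. A particle's rescaled total weight is $W^fW^b$, where

$$W^f=\prod_{t=L+1}^{L+\ell}\frac{p(y_t\mid x_{t-K-1},y_{t-K:t-1})}{p(y_t\mid y_{1:t-1})},\qquad W^b=\prod_{n=1}^\ell\frac{p(y_n\mid y_{n+1:L+\ell})}{e_n}.$$

Both are functions of the data and the path obtained after the forward moves. Under the law tilted by $W^f$, these have the model's joint law, and $W^b$ has mean one. Therefore

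$$\mathrm E[W^f\log W^f]=\sum_tI(y_t;x_{t-K-1}\mid y_{1:t-1}),$$

$$-\mathrm E[W^f\log W^b]=\sum_nI(y_n;x_{n+K+1}\mid y_{n+1:L+\ell}).$$

By the chain rule, conditional independence and time reversibility, every summand is at most $I(y_0;x_{K+1}\mid y_{1:K})\le C\rho^{2K}$. Two applications of Pinsker's inequality give

$$\mathrm E|W^fW^b-1|\le \mathrm E|W^f-1|+\mathrm E\big[W^f|W^b-1|\big]\le C\sqrt{L\rho^{2K}}\le CL^{-\eta/2}.$$

Averaging over the particles preserves this bound. ∎
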